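# HARMLESS WEIGHTS FOR PARTIALLY OVERLAPPING MODELS: EXISTENCE, HARDNESS, AND LIMITS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Adaptive composite M-estimation (ACME) fits $K$ regression models jointly and behaves asymptotically like an oracle that knows which coefficients they share. We ask whether the weights of the composite loss can be chosen so that this oracle is no worse than separate fitting. For asymptotic excess risk they can: under the usual conditions for convex M-estimation, and for every $\epsilon>0$, some weights keep every model within a factor $1+\epsilon$ of its separate fit. However, for an absolute constant $\epsilon>0$, finding such constant weights is PPAD-hard when $K$ is part of the input. This holds for correctly specified quantile regression at equally spaced levels, with all population matrices known. For individual coefficients, harm can be unavoidable. In correctly specified linear quantile regression with bounded covariates and regular densities, we find the exact worst-case variance inflation under the best positive weights, allowing these to depend on the covariates. It is $K/8+O(\sqrt K)$ at equally spaced levels. With constant weights it is infinite for every $K\ge2$.

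*Key words and phrases:* Composite loss function, lower bound, market equilibrium, oracle property, overlapping, quantile regression.

## 1. Introduction

Several regression models are often fitted to one dataset, each describing a different feature of the response. When a covariate has the same effect in some of them, it is natural to estimate that effect once. Shin, Fine, and Liu (2016) do so by penalizing the coefficients, and their differences across models, in the composite loss

$$\sum_{i=1}^n\sum_{k=1}^K w_kL_k(y_i,\alpha_k+x_i^T\beta_k),\qquad w_k>0. \tag{1.1}$$

Their estimator, ACME, has the limiting distribution of the oracle that minimizes (1.1) under the true sparsity and overlap constraints. Jiang, Wang, and Bondell (2013) use a related approach for quantile regression.

The oracle property does not say that the oracle improves on separate fitting. That depends on the weights. With complete overlap and errors independent of the covariates, the best weights minimize one scalar variance factor (Bradic, Fan, and Wang (2011)). Shin, Fine, and Liu note that this reduction fails under partial overlap. They mention the trace and determinant of the asymptotic covariance as criteria, and recommend weights inversely proportional to the fitted losses. In one of their simulations, the least squares fit gains at the expense of the median fit. It is thus of interest to know how much a better choice of weights could guarantee.

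We first measure each model by its own excess risk. The recommended weights can inflate this risk by an arbitrary factor, but weights that are arbitrarily close to harmless always exist. Our first lower bound shows that this existence result cannot be turned into an efficient general rule, unless Nash equilibria can be computed in polynomial time. The reason is that weights act like prices in an exchange economy, and partially overlapping models can imitate any such economy.

We then consider single coefficients. Our second lower bound, which is exact, gives the variance inflation that no weighting can prevent in quantile regression. At $K$ equally spaced levels it is about $K/8$. The same is true for the trace criterion, and both bounds are approached with nearly Gaussian, nearly homoscedastic errors.

It is classical that true restrictions never hurt an optimally weighted minimum distance estimator (Newey and McFadden (1994)), and that other estimators have no such guarantee; see Xu, Reid, and Xu (2016) for composite likelihood. The closest work on several quantiles is Dimitriadis, Fissler, and Ziegel (2020), who show that M-estimators can fail to attain the semiparametric efficiency bound. We use the weaker benchmark of ignoring the overlap, and determine by how much even that can be missed. Donahue and Kleinberg (2021) study when agents with independent samples benefit from sharing a model, and Mansour, Mohri, and Rostamizadeh (2009) choose weights for combining predictors by Brouwer's theorem. From economics we borrow the existence argument of Gale (1955), the idea that excess demand is essentially arbitrary (Sonnenschein (1972); Debreu (1974)), and the idea that Leontief economies encode hard equilibrium problems (Codenotti et al. (2006)).

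Section 2 gives the notation and a family of designs. Section 3 treats excess risk, and Section 4 treats individual coefficients. Section 5 concludes. Proofs are in the Appendix.

## 2. Oracle and Separate M-estimators

### 2.1. Models and notations

The observations are independent and identically distributed. We assume A1–A4 of Shin, Fine, and Liu (2016). Thus each loss is convex in its parameters, with a finite risk that has a unique minimizer. At the minimizer, the loss is almost surely differentiable with a square integrable score, and the risk has a positive definite Hessian.

Let $x^k$ consist of the constant 1 and the covariates with non-zero true coefficients in model $k$, and let $b_k$ be the corresponding parameter. Let $H_k$ be the Hessian of the $k$th risk in $b_k$, let $H=\mathrm{diag}(H_1,\ldots,H_K)$, and let $J$ be the joint covariance of the scores. The *separate estimators* use the true sparsity but ignore the overlap. Their errors, multiplied by $\sqrt n$, converge jointly to

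$$e=(e_1,\ldots,e_K)\sim N(0,H^{-1}JH^{-1}).$$

The true overlap constraints define a linear subspace $\mathcal L$ of vectors $b=(b_1,\ldots,b_K)$. Let $P_w$ be the orthogonal projection onto $\mathcal L$ for the inner product $\sum_kw_kb_k^TH_kb_k'$. The sandwich formula in Theorem 1 of Shin, Fine, and Liu says that the limiting error of the oracle is $P_we$. Under their tuning conditions, this is also the limit for ACME.

Write $V(w)$ for the covariance of $P_we$, $V_k(w)$ for its $k$th diagonal block, and $V_k^{\rm sep}$ for the covariance of $e_k$. All variances below refer to these limits. Put

$$r_k(w)=\mathrm{tr}\{H_kV_k(w)\},\qquad s_k=\mathrm{tr}(H_kV_k^{\rm sep}),$$

and assume $s_k>0$. These are the means of the limiting distributions of $2n$ times the excess risk in model $k$. We call $w$ *$\epsilon$-harmless* if $r_k(w)\le(1+\epsilon)s_k$ for all $k$.

Our lower bounds use check losses at levels $0<\tau_1<\cdots<\tau_K<1$. Let $\mathcal Q(\tau)$ be the class of distributions satisfying the following conditions, which imply A1–A4.

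**Q1.** The vector $x$ is bounded with a nonsingular covariance matrix, and $\mathbb E|y|<\infty$. The dimension of $x$ is finite but arbitrary.

**Q2.** The conditional $\tau_k$-quantile of $y$ is $\alpha_k+x^T\beta_k$, for each $k$.

**Q3.** The conditional density is continuous in $y$ and uniformly bounded. Its values $f_k(x)$ at these quantiles are bounded away from zero.

Let

$$\sigma_k^2=\tau_k(1-\tau_k),\qquad C_{kl}=\frac{\min(\tau_k,\tau_l)-\tau_k\tau_l}{\sigma_k\sigma_l}.$$

The correlation matrix $C$ is positive definite with positive entries. In this class, $H_k=\mathbb E\{f_k(x)x^kx^{kT}\}$ and $J_{kl}=\sigma_k\sigma_lC_{kl}\mathbb E(x^kx^{lT})$.

### 2.2. Block designs

A *block* on a set $S$ of models has positive parameters $\delta$ and $(v_k,f_k)_{k\in S}$. Its covariates are

$$X_0=\xi_0,\qquad X_k=\xi_0-\delta v_k\zeta+\delta^2\xi_k,\quad k\in S, \tag{2.1}$$

where $\zeta$ and the $\xi$'s are independent with mean zero and variance one. The covariate $X_0$ has a common non-zero coefficient $\theta$ in the models of $S$, and coefficient zero in the others. The covariate $X_k$ enters only model $k$, with a non-zero *private* coefficient $\gamma_k$. We combine $m$ blocks in two ways.

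*Disjoint design.* One block is chosen uniformly at random. Its variables are random signs, and the covariates of the other blocks are zero. We set $f_k(x)$ equal to the $f_k$ of the chosen block if $k\in S$, and to 1 otherwise. To obtain a member of $\mathcal Q(\tau)$, take $\alpha_k=k$ and slopes so small that the quantiles do not cross. At each of the finitely many values of $x$, choose a bounded continuous density with finite mean that has the required quantiles and heights.

*Independent design.* All blocks are present, with independent variables uniform on $[-\sqrt3,\sqrt3]$. For an independent standard normal $Z$, let

$$y=Z+\sum_k\chi_k(Z)\,x^T\beta_k. \tag{2.2}$$

The $\chi_k$ are smooth, have disjoint compact supports, and equal one near $\Phi^{-1}(\tau_k)$. For small slopes, (2.2) is increasing in $Z$ and defines a member of $\mathcal Q(\tau)$, with $f_k(x)=f_k=\Phi'\{\Phi^{-1}(\tau_k)\}$ in every block. The asymptotic variances do not depend on the size of the slopes. The errors can therefore be taken arbitrarily close to homoscedastic Gaussian errors.

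For a block and constant weights $w$, define

$$h_k=f_kv_k^2,\quad a_k=\frac{\sigma_k}{f_kv_k},\quad p_k=\frac{w_kh_k}{\sum_{l\in S}w_lh_l},\quad Q(w)=\sum_{k,l\in S}p_kp_la_ka_lC_{kl}. \tag{2.3}$$

In a disjoint design any positive $(h,a)$ can be obtained, by taking $v_k=h_ka_k/\sigma_k$ and $f_k=\sigma_k^2/(h_ka_k^2)$.

**Lemma 1.** *In either design, the following hold for constant weights.*

(a) *The difference $r_k(w)-s_k$ is a sum of terms $h_k\{Q(w)-a_k^2\}+O(\delta)$, one for each block containing $k$. Each such block contributes $2\sigma_k^2/f_k$ to $s_k$, and the intercept contributes $\sigma_k^2/\mathbb Ef_k(x)$.*

(b) *The ratio of the oracle variance to the separate variance of $\gamma_k$ is $Q(w)/a_k^2+O(\delta)$.*

(c) *For a fixed design, $\sup_w\|V(w)\|<\infty$.*

*The constants in $O(\delta)$ depend only on positive upper and lower bounds for the $v_l,f_l,\sigma_l$ of the block.*

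## 3. Weights That Harm No Model

### 3.1. Existence

We begin with the population version of the weights recommended for ACME.

**Proposition 1.** *Fix $K\ge2$ and $\tau$. If $w_k$ is the reciprocal of the minimal risk of model $k$, then $r_1(w)/s_1$ is unbounded over $\mathcal Q(\tau)$.*

Other weights avoid this loss, for general convex losses and without correct specification.

**Theorem 1.** *If A1–A4 hold and all $s_k>0$, then $\epsilon$-harmless weights exist for every $\epsilon>0$. The explicit weights $w_k=1/s_k$ satisfy $r_k(w)\le(1+\sqrt K)^2s_k/4$ for all $k$.*

No factor below one is possible in general, since a model that overlaps with no other has $r_k=s_k$. The proof starts from the projection inequality

$$\sum_kw_k\{r_k(w)-s_k\}\le0. \tag{3.1}$$

This is the weak form of Walras' law, with weights as prices and $r_k-s_k$ as excess demands.

### 3.2. Universality and hardness

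Apart from (3.1), there is little structure on which a rule for the weights could rely. Let $\Delta$ be the closed probability simplex, and write $\langle U\rangle=\sum_kw_kU_k$ for $w\in\Delta$. Products and ratios of vectors are taken coordinatewise.

**Lemma 2.** *Let $G:\Delta\to\mathbb R^K$ be continuous with $\langle G(w)\rangle=0$, and let $\eta>0$. There are finitely many rational vectors $h^j>0$ and $d^j$ such that, for all sufficiently small $t>0$ and $a^j=\mathbf 1+td^j/h^j$,*

$$\max_k\sup_{w\in\Delta}\left|\frac1{2t}\sum_jh_k^j\left\{\frac{\langle h^ja^j\rangle^2}{\langle h^j\rangle^2}-(a_k^j)^2\right\}-G_k(w)\right|\le\eta.$$

**Theorem 2.** *For $G$ and $\eta$ as in Lemma 2, there are $c,\delta>0$ with the following property. For any $K$ distinct levels within $\delta$ of $1/2$, some disjoint design satisfies*

$$\left|c^{-1}\{r_k(w)-s_k\}-G_k(w)\right|\le\eta$$

*for all $k$ and all positive $w\in\Delta$.*

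For example, fix any $w^*\in\Delta$ and take $G=w^*-w-\langle w^*-w\rangle\mathbf 1$. Then $\sum_kw_k^*G_k=|w^*-w|^2$. For small $\eta$ and $\epsilon$, all $\epsilon$-harmless weights in $\Delta$ lie in an arbitrarily small ball around the prescribed point $w^*$.

Linking many such examples gives a computational lower bound. Recall that PPAD is the class of search problems for which computing a Nash equilibrium is complete.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ for which the following problem is PPAD-hard: given $K$, the sparsity and overlap structure, and rational matrices $H$ and $J$, find a positive rational $\epsilon_0$-harmless weight vector. It remains so for inputs arising from $\mathcal Q(\tau)$ with $\tau_k=k/(K+1)$, finitely supported covariates, $f_k(x)$ between two absolute positive constants, and each non-zero coefficient shared by at most six models.*

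The difficulty is unrelated to estimating densities or selecting the overlap, since both are given. Nor is it caused by a demand for increasing precision, since $\epsilon_0$ does not shrink with $K$.

## 4. Unavoidable Harm to Individual Coefficients

We now work in $\mathcal Q(\tau)$ and allow *weight functions* $w_k(x)$ in (1.1). These are any measurable functions bounded away from zero and infinity, and they may depend on the true distribution. The oracle remains asymptotically normal with the sandwich covariance (Niemiro (1992)), which we again denote by $V(w)$. Define

$$I(w)=\max_{k,j}\frac{[V_k(w)]_{jj}}{[V_k^{\rm sep}]_{jj}},\qquad T(w)=\frac{\sum_k\mathrm{tr}\,V_k(w)}{\sum_k\mathrm{tr}\,V_k^{\rm sep}}\le I(w).$$

A weight function might repair a particular design. The next lemma shows that it cannot repair many independent copies at once.

**Lemma 3.** *Fix an independent design, some of its slope coefficients as targets, and $M,\eta>0$. There is $N_0$ such that the following holds for every $N$ and all weight functions on the independent design made of $N$ copies of the given blocks. In all but at most $N_0$ copies, either*

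(i) *some target has variance greater than $M$; or*

(ii) *there are constant positive weights $\omega$, depending on the copy, such that every target has standard deviation at least that under $\omega$ in the original design, minus $\eta$.*

Let $\lambda$ be the largest eigenvalue of $C$, and set

$$\Gamma=\inf_{u\in(0,\infty)^K}\ \max_k\ \max\Big\{z^TCz:\ \sum_l\frac{z_l^2}{u_l}\le\frac{z_k}{u_k}\Big\}. \tag{4.1}$$

**Theorem 4.** *Fix $K\ge2$ and $\tau$. With infima over weight functions,*

(a) $\displaystyle\sup_{\mathcal Q(\tau)}\inf_wI(w)=\Gamma$;

(b) $\displaystyle\lambda/4\le\sup_{\mathcal Q(\tau)}\inf_wT(w)\le\Gamma$.

*Both lower bounds are approached by independent designs. Moreover,*

(c) *if the infima are restricted to constant weights, both suprema are infinite.*

The upper bound is achieved, to any accuracy, by $w_k(x)=u_kf_k(x)/\sigma_k^2$ with $u$ nearly optimal in (4.1). It holds for every linear combination of the coefficients of one model. The lower bounds use only private coefficients, so they also hold if the trace counts each shared coefficient once.

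**Corollary 1.** *For $K\ge2$, we have $\Gamma>1$ and $(1+\lambda)/4\le\Gamma\le(1+\sqrt\lambda)^2/4$. If $\tau_k=k/(K+1)$, then $\lambda=(K+1)/2$, and*

$$\frac{K+3}8\le\Gamma\le\frac{K+3}8+\sqrt{\frac{K+1}8}.$$

At equally spaced levels, then, an oracle that knows the overlap and minimizes the trace over all weights can have about $K/8$ times the total variance of separate fitting.

## 5. Concluding Remarks

What a composite loss can guarantee under partial overlap depends on the criterion. No model need lose in excess risk, but the weights that ensure this are equilibrium prices and are hard to compute. Individual coefficients can lose under every weighting, by the exact worst-case factor $\Gamma$ in quantile regression. Both limits concern weighted sums of losses. If $H$ and a nonsingular $J$ can be estimated, optimal minimum distance estimation from the separate fits avoids them.

All results are first-order asymptotic statements for a fixed distribution. The least favorable designs have strongly correlated covariates, and their dimension grows as the bounds are approached. We have not evaluated $\epsilon_0$, and the proof gives a very small value. The best factor attainable in polynomial time, between $1+\epsilon_0$ and $(1+\sqrt K)^2/4$, remains open.

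## Appendix: Proofs

Throughout, $\iota_k$ is the $k$th coordinate vector, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

### A.1. Proof of Lemma 1

Let $\pi$ be the probability that the block is present, so that $\pi=1/m$ or $\pi=1$. Put $\kappa_k=(1+\delta^2v_k^2+\delta^4)^{-1}$ and $R_k=X_0-\kappa_kX_k$. Then $R_k$ is orthogonal to $X_k$. When the block is present, $R_k=\delta v_k\zeta+O(\delta^2)$. Hence

$$\mathbb E(R_kR_l)=\pi\delta^2\{v_kv_l+O(\delta)\}.$$

In model $k$, write $\theta X_0+\gamma_kX_k=\theta R_k+\mu_kX_k$, where $\mu_k=\gamma_k+\kappa_k\theta$. After this change in every block, $H_k$ is diagonal. The formula for $s_k=\mathrm{tr}(H_k^{-1}J_{kk})$ follows.

The constraints involve only the $\theta$'s. So $P_w$ leaves the errors of the intercepts and the $\mu$'s unchanged. In each block, it replaces the separate errors $\tilde\theta_k$ by their average with weights proportional to $w_kf_k\mathbb ER_k^2$. These weights are $p_k\{1+O(\delta)\}$, uniformly in $w$. Since the average is a convex combination, (c) holds. Also,

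$$\mathrm{Cov}(\tilde\theta_k,\tilde\theta_l)=\frac{\sigma_k\sigma_lC_{kl}\mathbb E(R_kR_l)}{f_kf_l\,\mathbb ER_k^2\,\mathbb ER_l^2}=\frac{a_ka_lC_{kl}+O(\delta)}{\pi\delta^2}.$$

The average thus has variance $\{Q(w)+O(\delta)\}/(\pi\delta^2)$. The corresponding diagonal entry of $H_k$ is $\pi\delta^2\{h_k+O(\delta)\}$, which gives (a). Finally, $\gamma_k=\mu_k-\kappa_k\theta$, and the error of $\mu_k$ has variance $O(1/\pi)$. This gives (b). ∎

### A.2. Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Any two check losses are pointwise within a factor of each other that depends only on $\tau$. So are their minimal risks over all affine functions of $x$. Hence $w_2/(w_1+w_2)\ge c(\tau)>0$.

Take a disjoint design with one block on $\{1,2\}$, with $h_1=h_2=R^2$, $a_1=1/R$, and $a_2=1$. Then $f_1=\sigma_1^2$ and $s_1=3$. Since $Q(w)\ge p_2^2$, Lemma 1 gives $r_1-s_1\ge R^2c(\tau)^2-1+O(\delta)$. Choose $R$ large and then $\delta$ small. ∎

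*Theorem 1.* An orthogonal projection does not increase the norm, and taking expectations gives (3.1).

Fix $\eta\in(0,1)$ and let $\Delta_\eta=\{p\in\Delta:p_k\ge\eta/K\text{ for all }k\}$. For $p\in\Delta_\eta$, put $w=p/s$ and $g_k(p)=r_k(w)/s_k$. Then $g$ is continuous and nonnegative, and $p^Tg(p)\le1$ by (3.1).

By Brouwer's theorem, the map sending $p$ to the Euclidean projection of $p+g(p)$ onto $\Delta_\eta$ has a fixed point. At that point, $(p'-p)^Tg(p)\le0$ for all $p'\in\Delta_\eta$. Taking $p'=(1-\eta)\iota_k+(\eta/K)\mathbf 1$ gives $(1-\eta)g_k(p)\le1$ for every $k$. The choice $\eta=\epsilon/(1+\epsilon)$ proves the first claim.

Now take $w_k=1/s_k$, and give random vectors the squared norm $\sum_kw_k\mathbb E(b_k^TH_kb_k)$. Each block of $e$ has norm one. The reflection $2P_w-\mathrm{Id}$ is an isometry, so $(2P_w-\mathrm{Id})e$ has norm $\sqrt K$. The $k$th block of $P_we=\{e+(2P_w-\mathrm{Id})e\}/2$ therefore has norm at most $(1+\sqrt K)/2$. Its squared norm is $r_k(w)/s_k$. ∎

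### A.3. Proofs of Lemma 2 and Theorem 2

*Lemma 2.* For $h>0$ and $d\in\mathbb R^K$, let

$$Z_{h,d}(w)=h\,\frac{\langle d\rangle}{\langle h\rangle}-d.$$

When $d\ge0$, this is the excess demand of a Leontief consumer with endowment $d$. Let $\mathcal V$ be the uniformly closed linear span of these functions on $\Delta$. Write $U^\circ=U-\langle U\rangle\mathbf 1$.

For $g\in\mathbb R^K$ and small $|t|$,

$$Z_{\mathbf 1+tg,d}-Z_{\mathbf 1,d}=\frac{t\langle d\rangle}{1+t\langle g\rangle}\,g^\circ\in\mathcal V.$$

The power series in $t$ converges uniformly on $\Delta$, so its coefficients belong to $\mathcal V$. Thus $\langle d\rangle\langle g\rangle^jg^\circ\in\mathcal V$ for all $j\ge0$. Powers of linear forms span the polynomials, and $\nabla\langle g\rangle^{j+1}=(j+1)\langle g\rangle^jg$. It follows that $\langle d\rangle(\nabla F)^\circ\in\mathcal V$ for every polynomial $F$ on $\mathbb R^K$ and every $d$.

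Any polynomial vector field $U$ satisfies

$$U=\nabla\langle U\rangle-\sum_kw_k\nabla U_k.$$

Using $d=\mathbf 1$ for the first term and $d=\iota_k$ for the others, we get $U^\circ\in\mathcal V$. By the Weierstrass theorem, $G=G^\circ\in\mathcal V$.

Since $Z_{h,d}$ is linear in $d$, some finite sum $\sum_jZ_{h^j,d^j}$ is within $\eta/2$ of $G$. By continuity, its parameters can be taken rational. For $a=\mathbf 1+td/h$,

$$h_k\{\langle ha\rangle^2/\langle h\rangle^2-a_k^2\}=2t[Z_{h,d}]_k+O(t^2)$$

uniformly on $\Delta$, which completes the proof. ∎

*Theorem 2.* Apply Lemma 2 with $\eta/2$ and fix a small rational $t$. For each $j$, take a block with

$$v_k=2h_k^ja_k^j,\qquad f_k=1/\{4h_k^j(a_k^j)^2\}. \tag{A.1}$$

Its parameters in (2.3) are $h_k^j$ and $2\sigma_ka_k^j$. For levels within $\delta$ of $1/2$, both $2\sigma_k$ and $C_{kl}$ equal $1+O(\delta)$. Hence $Q(w)=\langle h^ja^j\rangle^2/\langle h^j\rangle^2+O(\delta)$. Use the same $\delta$ in (2.1). For small $\delta$, Lemma 1(a) gives the result with $c=2t$. ∎

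### A.4. Proof of Theorem 3

*The source problem.* An instance of Pure-Circuit has $N$ nodes, each the output of exactly one gate. The nodes of a gate are distinct. One must assign to each node a value in $\{0,1,\bot\}$, subject to two rules.

- A NOT gate (one input) or NOR gate (two inputs) has output 1 if all its inputs are 0, and output 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Deligkas et al. (2022, Section 2) prove that this problem is PPAD-complete, even when the graph joining the inputs of each gate to its outputs has maximum degree three.

Let $\rho_{a,b}$ be the continuous function that is 0 below $a$, 1 above $b$, and linear between. For $z\in[0,1]^N$, define $F_i(z)$ as follows. If $i$ is the output of a NOT or NOR gate, let $F_i=1-\rho_{1/4,3/4}(\max_jz_j)$, with the maximum over the inputs. For the two outputs of a PURIFY gate with input $j$, use $\rho_{1/4,1/2}(z_j)$ and $\rho_{1/2,3/4}(z_j)$.

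Read $z_i\le1/4$ as 0, $z_i\ge3/4$ as 1, and other values as $\bot$. Checking each gate shows that this solves the instance whenever

$$|F_i(z)-z_i|\le1/4\quad\text{for all }i. \tag{A.2}$$

*Local functions.* Give node $i$ two models, $(i,0)$ and $(i,1)$. Put

$$W_i=w_{i0}+w_{i1},\qquad z_i=w_{i1}/W_i,\qquad D_i=F_i(z)-z_i.$$

The *node function* of $i$ involves the models of $i$ and of its inputs. Its component is $\chi(1-z_i)D_i$ at $(i,1)$, $-\chi z_iD_i$ at $(i,0)$, and zero elsewhere. Here $\chi=\rho_{1/100,1/50}(\min W/\max W)$, with the extrema over $i$ and its inputs.

The *edge function* of an edge $\{i,j\}$ involves four models. If $W_i\le W_j$, let $B_{ij}=\rho_{6,7}(W_j/W_i)$. Both components at $i$ equal $B_{ij}$, and both components at $j$ equal $-(W_i/W_j)B_{ij}$.

Each function depends only on the normalized weights of at most six models. It extends continuously to their closed simplex, and its weighted sum is zero. There are only five types of function, and each model is involved in at most seven functions. Let $G_k(w)$ be the sum of their components at model $k$.

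*Decoding.* Suppose $G_k(w)\le\eta=1/32$ for all $k$. Let $E_i$ be the sum of the edge components at either model of node $i$. Average the two inequalities at $i$ with weights $z_i$ and $1-z_i$. The node function cancels, so $E_i\le\eta$.

Let $B$ be the largest $B_{ij}$. Every edge component is at least $-B/6$. At the lighter end of an edge attaining $B$, we obtain $B-2B/6\le\eta$. Thus $B\le3\eta/2<1$. Adjacent nodes therefore have weight ratios below 7, and $\chi=1$ at every node. Also $E_i\ge-B/2\ge-\eta$. Consequently

$$(1-z_i)D_i\le2\eta,\qquad -z_iD_i\le2\eta.$$

Since $F_i\in[0,1]$, we have $1-z_i\ge D_i$ and $z_i\ge-D_i$. Using the first inequality when $D_i>0$ and the second when $D_i<0$ gives $D_i^2\le1/16$, which is (A.2).

*Realization.* Apply Lemma 2 and (A.1) to the five types, with a common rational $t$ and then a common rational $\delta<1/4$. Choose them so that, after division by $2t$, the blocks for each type reproduce its function to within $1/448$. None of these choices depends on the instance.

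Take $K=\lceil(N+1)/\delta\rceil$. At least $2N$ of the levels $k/(K+1)$ are within $\delta$ of $1/2$, and we assign $2N$ of them to the models $(i,0)$ and $(i,1)$. The remaining models have only intercepts. Put all the blocks in one disjoint design. There are $O(N)$ blocks, with parameters from a fixed finite set. The formulas of Section 2.1 then give rational $H$ and $J$ in polynomial time, and the stated restrictions hold.

By Lemma 1(a), each of the $2N$ models satisfies

$$\left|\frac{r_k(w)-s_k}{2t}-G_k(w)\right|\le\frac1{64},\qquad s_k\le\bar s,$$

for an absolute constant $\bar s$. Let $\epsilon_0=t/(32\bar s)$. Any $\epsilon_0$-harmless $w$ has $G_k(w)\le1/32$ for all these models, and so yields a solution of the instance. Rational $\epsilon_0$-harmless weights exist by Theorem 1 and continuity. ∎

### A.5. Proof of Lemma 3

*Influence functions.* Let $g_k=f_k(x)/\sigma_k$ and $\psi_k=\{\tau_k-1(y<\alpha_k+x^T\beta_k)\}/\sigma_k$. Given $x$, the vector $\psi$ has mean zero and covariance $C$. The sandwich formula can be restated as follows. For a linear functional $c$ on $\mathcal L$, the oracle has influence function $\sum_k\phi_k\psi_k$ and variance $\mathbb E(\phi^TC\phi)$, where

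$$\phi_k=w_k(x)\ell_k,\qquad \ell_k=\sigma_kb_k^Tx^k,$$

and $b$ is the unique element of $\mathcal L$ such that

$$\sum_k\mathbb E(g_k\phi_k\,b_k'^Tx^k)=c(b')\quad\text{for all }b'\in\mathcal L. \tag{A.3}$$

We show that, in most copies, the linear part of $\phi$ is close to an influence function for constant weights. List all the underlying uniform variables, including the $\zeta$'s, as $(\xi_a)$.

*Step 1: a small-ball bound.* If $\ell$ is affine in $\xi$ and $\|\ell\|_2=1$, then

$$\mathbb P(|\ell|\le t)\le2\sqrt t. \tag{A.4}$$

We may assume $t\le1/4$. Let $\varsigma$ be the standard deviation of $\ell$. Hyperplane sections of a unit cube have volume at most $\sqrt2$ (Ball (1986)), so for $\varsigma>0$ the density of $\ell$ is at most $1/\varsigma$. This proves (A.4) if $\varsigma\ge\sqrt t$. Otherwise $|\mathbb E\ell|-t>1/2$, and Chebyshev's inequality gives the bound $4t\le2\sqrt t$.

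*Step 2: exceptional copies.* For a random variable $U$, let

$$D_a(U)^2=\mathrm{Cov}(U,\xi_a)^2+\sum_{a'}\mathrm{Cov}(U,\xi_a\xi_{a'})^2.$$

The variables $\xi_a$, $\xi_a^2-1$, and $\xi_a\xi_{a'}$ for $a<a'$ are orthogonal, with variances at most one. By Bessel's inequality, the seminorms $D_a$ satisfy $D_a(U)\le\|U\|_2$ and $\sum_aD_a(U)^2\le2\mathrm{Var}(U)$.

The variables $U_{k,t}=\min\{w_k(x)/t,1\}$, $t>0$, lie in $[0,1]$ and are monotone in $t$. Hence $\|U_{k,t}-U_{k,t'}\|_2^2\le|\mathbb EU_{k,t}-\mathbb EU_{k,t'}|$. For $\nu>0$ and each $k$, this family therefore contains a $\nu$-net in $L^2$ of size at most $\lceil\nu^{-2}\rceil$.

Call a copy exceptional if it contains an index $a$ with $D_a(U)>\nu$ for some member $U$ of these nets. There are at most $N_0=K\lceil\nu^{-2}\rceil^2$ exceptional copies. In any other copy, $D_a(U_{k,t})\le2\nu$ for all its indices $a$, all $k$, and all $t$.

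*Step 3: truncation.* Fix a non-exceptional copy in which (i) fails. Index its targets by $j$, with influence components $\phi_k^j=w_k\ell_k^j$. Then $\|\phi_k^j\|_2\le M_1$, where $M_1^2=M/\lambda_{\min}(C)$.

Let $n_k=\max_j\|\ell_k^j\|_2$. If $n_k=0$, set $\omega_k=1$, and (A.5) below is trivial. Otherwise, for $A>0$, let

$$\bar w_k=\min(w_k,A/n_k),\qquad \omega_k=\mathbb E\bar w_k>0.$$

Apply (A.4) and Markov's inequality to a target attaining $n_k$. This gives

$$\mathbb P(w_kn_k>A)\le\mathbb P(|\ell_k^j|\le n_kA^{-1/2})+\mathbb P(|\phi_k^j|>A^{1/2})\le2A^{-1/4}+M_1^2/A=:\pi_A.$$

For every target $j$ and every index $a$ in the copy, Cauchy–Schwarz gives $|\mathbb E\{(w_k-\bar w_k)\ell_k^j\xi_a\}|\le M_1\sqrt{3\pi_A}$. The coefficient vector of the affine function $\ell_k^j/n_k$ has length at most one, so

$$|\mathrm{Cov}(\bar w_k,\ell_k^j\xi_a)|=A\,|\mathrm{Cov}(U_{k,A/n_k},\ell_k^j\xi_a/n_k)|\le2A\nu.$$

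Together these yield

$$|\mathbb E(\phi_k^j\xi_a)-\omega_k\mathbb E(\ell_k^j\xi_a)|\le\vartheta:=M_1\sqrt{3\pi_A}+2A\nu. \tag{A.5}$$

Choosing $A$ large and then $\nu$ small makes $\vartheta$ arbitrarily small, independently of $N$ and $w$.

*Step 4: comparison.* Fix a target, with functional $c$, and drop the index $j$. Let $\Pi$ be the $L^2$ projection onto the linear span of the $\xi_a$ in this copy. Put $\phi_k'=\omega_k\Pi\ell_k$. By (A.5), $\|\Pi\phi_k-\phi_k'\|_2=O(\vartheta)$. Here and below, the constants depend only on the original design.

The projection $\Pi\ell_k$ keeps exactly the slopes of $b_k$ that belong to this copy. With zero intercepts, these slopes satisfy the constraints of the original design. So $\phi'$ is the influence vector, in that design and under the weights $\omega$, of the functional

$$c'(b')=\sum_kg_k\mathbb E(\phi_k'\,b_k'^Tx^k).$$

Neither $c$ nor $c'$ depends on the intercepts. The $g_k$ are constants, so for $b'$ supported on the slopes of this copy, (A.3) remains true with $\Pi\phi_k$ in place of $\phi_k$. Thus $\|c-c'\|=O(\vartheta)$. By Lemma 1(c), the standard deviations of $c$ and $c'$ under $\omega$ differ by $O(\vartheta)$, uniformly in $\omega$. Finally,

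$$\{\mathbb E(\phi^TC\phi)\}^{1/2}\ge[\mathbb E\{(\Pi\phi)^TC\,\Pi\phi\}]^{1/2}\ge\{\mathbb E(\phi'^TC\phi')\}^{1/2}-O(\vartheta).$$

This proves (ii) when $\vartheta$ is small. ∎

### A.6. Proofs of Theorem 4 and Corollary 1

*Upper bounds.* Take $w_l(x)=u_lf_l(x)/\sigma_l^2$, so that $\phi_l=u_lg_lb_l^Tx^l$. Let $c$ be a non-zero functional that depends only on the $k$th block. Its separate estimator has an influence function $\varphi\psi_k$ with $\mathbb E(g_k\varphi\,b_k'^Tx^k)=c(b')$ for all $b'$. Setting $b'=b$ here and in (A.3) gives

$$\sum_l\frac{\|\phi_l\|_2^2}{u_l}=c(b)=\frac{\mathbb E(\varphi\phi_k)}{u_k}\le\frac{\|\varphi\|_2\|\phi_k\|_2}{u_k}.$$

So $z_l=\|\phi_l\|_2/\|\varphi\|_2$ is feasible in (4.1). The entries of $C$ are positive, and hence the variance ratio $\mathbb E(\phi^TC\phi)/\|\varphi\|_2^2$ is at most $z^TCz$. Taking the infimum over $u$ proves the upper bounds in (a) and (b).

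*A formula for constant weights.* Consider a block on all $K$ models in an independent design. Put $u_l=w_l\sigma_l^2/f_l$, normalized to lie in $\Delta$, and $d_l=1/a_l$. Any positive $d$ can be obtained by the choice of $v$. Since $h_la_l^2=\sigma_l^2/f_l$, we have $p_l\propto u_ld_l^2$. By Lemma 1(b), as $\delta\to0$ the variance ratio of $\gamma_k$ converges, uniformly in $u$, to

$$\Psi_{k,d}(u)=z^TCz,\qquad z_l=\frac{d_ku_ld_l}{\sum_iu_id_i^2}. \tag{A.6}$$

The function $\Psi_{k,d}$ is continuous on the closed simplex.

*Lower bound in (a).* We claim that $\sup_{k,d>0}\Psi_{k,d}(u)\ge\Gamma$ for every $u\in\Delta$. If some $u_k=0$, let $d_k\to\infty$ in (A.6).

If $u>0$, the two inner maxima in (4.1) are attained at some $k$ and some non-zero $z$ on the boundary of the ellipsoid. Taking absolute values, we may assume $z\ge0$. For $d=z/u$ we have $\sum_iu_id_i^2=z_k/u_k=d_k>0$, so (A.6) returns this same $z$. Approximating $d$ by positive vectors proves the claim.

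Fix $\epsilon>0$. By compactness, finitely many of the open sets $\{u:\Psi_{k,d}(u)>\Gamma-\epsilon\}$ cover $\Delta$. Take one block for each, with target $\gamma_k$. For small $\delta$, every constant weight vector gives some target a variance ratio above $\Gamma-2\epsilon$.

Apply Lemma 3 with $\eta$ small, $M$ greater than $\Gamma$ times the largest separate variance of a target, and $N>N_0$. Replication does not change the separate variances. Under either (i) or (ii), we get $I(w)\ge\Gamma-3\epsilon$, for all weight functions.

*Lower bound in (b).* Let $q>0$ be the unit eigenvector of $C$ for $\lambda$. Take $K$ blocks. Block $k$ has target $\gamma_k$, with $d_k=1$ and $d_l=q_l$ for $l\ne k$. Put $\bar u=\sum_lq_l^2u_l$. For the vector $z$ in (A.6),

$$q^Tz=\frac{\bar u+u_k(q_k-q_k^2)}{\bar u+u_k(1-q_k^2)}\ge\frac{\bar u}{\bar u+u_k}.$$

Now $z^TCz\ge\lambda(q^Tz)^2$. The average of the $K$ limiting ratios, with weights $q_k^2$, is therefore at least

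$$\lambda\sum_kq_k^2\Big(\frac{\bar u}{\bar u+u_k}\Big)^2\ge\frac\lambda4,$$

by Jensen's inequality. Take $\delta$ small, and apply Lemma 3 with $M$ large and $\eta$ small. For all weight functions, the corresponding average is then at least $\lambda/4-\epsilon$ in all but $N_0$ copies. Choose $N\ge N_0/\epsilon$.

Rescaling a private covariate multiplies the oracle and separate variances of its coefficient by the same factor, and changes no other variance. Rescale the targets so that their separate variances are $Rq_k^2$. For large $R$, they account for a fraction at least $1-\epsilon$ of the separate trace. Then $T(w)\ge(1-\epsilon)^2(\lambda/4-\epsilon)$ for all weight functions.

*Part (c).* Take a disjoint design with $K$ blocks, each on all models. Block $k$ has $h=\mathbf 1$, $a_k=1$, $a_l=R$ for $l\ne k$, and target $\gamma_k$. For any constant $w\in\Delta$, some $w_l\ge1/K$. Each block $k\ne l$ then has $Q(w)/a_k^2\ge R^2/K^2$. Take $\delta$ small, and rescale the targets so that their separate variances are equal and dominate the trace. This gives $I(w)\ge T(w)\ge(K-1)R^2/(2K^3)$ for all constant $w$. Since $R$ is arbitrary, (c) follows. ∎

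*Corollary 1.* For $u=\mathbf 1$, the ellipsoid in (4.1) is the ball $\{(\iota_k+v)/2:|v|\le1\}$. The triangle inequality gives $\Gamma\le(1+\sqrt\lambda)^2/4$.

For general $u$, choose $k$ with the smallest $u_k$. The ellipsoid then contains this ball, and $v=q$ gives $z^TCz\ge(1+\lambda)/4$. The ball also contains $z=(\iota_k+t\iota_l)/(1+t^2)$ for $l\ne k$. At this point $z^TCz=(1+2C_{kl}t+t^2)/(1+t^2)^2$, which exceeds one for a small $t>0$ not depending on $u$. So $\Gamma>1$.

For $\tau_k=k/(K+1)$, direct summation gives

$$\sum_l\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}=\frac{K+1}2\,\sigma_k^2.$$

Thus $(\sigma_1,\ldots,\sigma_K)^T$ is a positive eigenvector of $C$ with eigenvalue $(K+1)/2$. By Perron's theorem, this eigenvalue is $\lambda$. ∎
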